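# Uniform stability under weak coupling or strong drive, and its failure in general, in a stochastic neural field model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Xu proved that their stochastic neural field model on an $M\times N$ array converges exponentially fast to a unique steady state, with constants that depend on the array. We show that the rate can be taken independent of $M$ and $N$ if the drive is bounded below and the array splits into blocks of bounded size, with every connection between blocks weak relative to the drive of its target. This covers weak nearest-neighbor coupling, and strong drive with arbitrary coupling. The case of one block is the theorem of Li and Xu. Under the same hypothesis, spike count covariances decay exponentially with distance. We also prove that some hypothesis is needed. For one fixed set of parameters and a designed drive taking finitely many positive values, the $N\times N$ field remembers its initial state for a time $e^{cN}$.

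## 1. Introduction

A model of a large cortical area consists of many local circuits. Its steady state is relevant only if it is reached in a reasonable time, so it matters how the relaxation time grows with the number of circuits.

Li, Chariker and Young [10] introduced a Markovian integrate-and-fire model of one population and proved exponential ergodicity. Li and Xu [11, Theorem 3.1] extended this to an $M\times N$ array of coupled populations. To our knowledge, theirs is the strongest stability theorem available for the model. Its proof waits until all neurons of the array are refractory at once, and therefore gives no useful control for large arrays. The spatial decay of spike count correlations is supported in [11] by simulations and reduced models, without a proof for the network itself.

This paper has two aims. The first is to make the stability theorem uniform in the array. We assume that the drive is bounded below and that connections between blocks of bounded size are weak relative to the drive of the receiving neurons. Connections inside a block are unrestricted. We obtain a rate independent of $M$ and $N$, mixing in time $O(\log MN)$ from states with boundedly many pending kicks per neuron, and exponential decay of spike count covariances.

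The second aim is to decide whether such uniformity holds for all parameters. It does not. Although the connections are isotropic and identical at all sites, a pattern of external drive can make the field correct its own errors. In our example the populations have fixed size, and the mixing time is exponential in the side length of the array.

Ergodicity under weak interaction goes back to Dobrushin [3]. Ignatyuk, Malyshev and Turova [9] treat small perturbations of independent processes with noncompact state spaces, and our weak coupling case is an instance of the same principle. The strong drive case requires neither rare nor small kicks, and needs estimates that are uniform in the drive. Deriving exponential convergence from a finite-time estimate is an idea found in [1, 13]. For other spiking models, stationary infinite networks are constructed in [6, 8], and a phase transition is proved in [4]. One of the phases in [4] is an absorbing silent state, which a positive drive rules out here. The combinatorial part of our example is Toom's stability argument [15], with the finite-volume refinement of Berman and Simon [2]; see also [5, 14]. What is new there is the realization of a Toom-type rule by this spiking model in a bounded planar region.

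Section 2 describes the model. Section 3 states the results and proves uniform stability. Section 4 constructs the example with long memory, and Section 5 concludes.

## 2. Stochastic model of coupled local populations

### 2.1. Model description

We recall the model of [11]. Let $\Lambda=\{1,\dots,M\}\times\{1,\dots,N\}$, with the $\ell^1$ distance $|\cdot|$. Each site carries $N_E\ge1$ excitatory and $N_I\ge1$ inhibitory neurons. Neuron $i$ sits at site $z_i$ and has a potential
$$V_i\in\{-M_r,\dots,\Theta-1\}\cup\{\mathcal R\},$$
where $\Theta\geq 1$ is the threshold. It also has $H_i^E$ and $H_i^I$ pending kicks of the two types. The dynamics are as follows.

- External kicks arrive at rate $\lambda_i>0$ and raise $V_i$ by one. The *drive* $\lambda_i$ depends only on the site and type of $i$.
- A pending kick of type $Q'$ is delivered at rate $1/\tau_{Q'}$. At a neuron of type $Q$ it moves the potential by $S_{QQ'}$, randomly rounded to an integer. The move is upward if $Q'=E$. It is downward, and stopped at $-M_r$, if $Q'=I$.
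- A neuron that reaches or passes $\Theta$ spikes and enters the refractory state $\mathcal R$, where kicks have no effect. It moves from $\mathcal R$ to $0$ at rate $1/\tau_{\mathcal R}$.
- A spike of $j$ adds a pending kick of its type at each $i$ independently, with probability $p_{ij}$. If $i$ has type $Q$ and $j$ has type $Q'$, then $p_{ij}=P_{QQ'}$ for $z_i=z_j$, $p_{ij}=\rho_{QQ'}$ for $|z_i-z_j|=1$, and $p_{ij}=0$ otherwise.

This defines a Markov jump process $\Phi_t$ on a countable space $\mathbf X$, with transition kernel $P^t$.

### 2.2. Construction from Poisson clocks

Call a pair $(i,j)$ with $|z_i-z_j|\le1$ a *synapse* from $j$ to $i$. Let $H_{ij}$ count the kicks pending at $i$ that were sent by $j$. Given a state in $\mathbf X$, unless stated otherwise, we attribute each kick pending at $i$ to a neuron of the appropriate type at $z_i$. The *local state* of $j$ is $(V_j,(H_{ij})_i)$, so kicks are recorded with their sender.

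Give each neuron $j$ an external clock of rate $\lambda_j$ and a refractory clock of rate $1/\tau_{\mathcal R}$. Give each synapse $(i,j)$ clocks numbered $l=1,2,\dots$, each of rate $1/\tau_{Q'}$, where $Q'$ is the type of $j$. Clock $l$ delivers a kick if $H_{ij}\ge l$. All clocks are independent. Each ring carries independent marks that decide the rounding and the targets of a possible spike.

We sometimes *mute* a synapse. Its kicks are then delivered as usual but do not change the potential. The following estimates also hold with muted synapses.

Since a neuron must leave $\mathcal R$ between spikes, in every time interval
$$\#\{\text{spikes of }j\}\le1+\#\{\text{rings of the refractory clock of }j\}.\tag{2.1}$$
Let $q_{ij}$ start at $H_{ij}(0)$, increase by one at each refractory ring of $j$, and decrease by one when a clock $l\le q_{ij}$ of $(i,j)$ rings. This is an $M/M/\infty$ queue, and queues with different senders are independent. We have
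$$H_{ij}+\mathbf 1_{\{V_j\ne\mathcal R\}}\le q_{ij}+1.\tag{2.2}$$
Indeed, the left side increases only at refractory rings of $j$. When equality holds we have $H_{ij}\ge q_{ij}$, so a departure from the queue is also a delivery.

The variable $q_{ij}(t)$ is the sum of a binomial number of initial customers and a Poisson variable of bounded mean. With $\tau=\max(\tau_E,\tau_I)$, this gives
$$\|H_{ij}(t)\|_{L^2}\le C+e^{-t/\tau}H_{ij}(0),\tag{2.3}$$
where $C$ depends only on $\tau/\tau_{\mathcal R}$.

## 3. Uniform stochastic stability and proofs

### 3.1. Statement of results

Put $H_i=H_i^E+H_i^I$ and $U=1+\sum_iH_i$. As in [11], let
$$\|\mu\|_U=\sum_{\mathbf x}U(\mathbf x)|\mu(\mathbf x)|,\qquad \|f\|_U=\sup_{\mathbf x}\frac{|f(\mathbf x)|}{U(\mathbf x)},$$
and let $L_U$ be the space of measures of finite norm. The total variation distance is the largest difference between the probabilities of an event.

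**Theorem 3.1.** *Fix $N_E,N_I,\Theta,M_r$, the strengths $S_{QQ'}$, the times $\tau_E,\tau_I,\tau_{\mathcal R}$, a number $\lambda_0>0$ and an integer $b\ge1$. There are $\eta,C>0$ and $r\in(0,1)$, depending only on these quantities, with the following property. Take any $M,N$, any connection probabilities and any drives $\lambda_i\ge\lambda_0$ such that*

> **(B)** *$\Lambda$ has a partition into blocks of at most $b$ sites for which $p_{ij}\le\eta\lambda_i$ whenever $i$ and $j$ lie in different blocks.*

*Then $\Phi_t$ has a unique invariant probability measure $\pi$. It belongs to $L_U$, and the following hold for all $t\ge0$.*

*(a) For every probability measure $\mu\in L_U$,*
$$\|\mu P^t-\pi\|_U\le C(MN)^{3/2}r^t\|\mu-\pi\|_U.$$

*(b) For every function $f$ with $\|f\|_U<\infty$,*
$$\|P^tf-\pi(f)\|_U\le C(MN)^{3/2}r^t\|f-\pi(f)\|_U.$$

*(c) For every $A\subset\Lambda$ and $\mathbf x\in\mathbf X$, the marginals of $P^t(\mathbf x,\cdot)$ and $\pi$ on $A$ are within total variation distance*
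$$C|A|\bigl(1+\max_iH_i(\mathbf x)\bigr)r^t.$$

For $b=MN$, condition (B) always holds and we recover [11, Theorem 3.1]. It holds with $b$ independent of the array in each of the following cases.

- *Weak coupling:* all $\rho_{QQ'}\le\eta\lambda_0$, with arbitrary $P_{QQ'}$. Here $b=1$.
- *Strong drive:* all $\lambda_i\ge1/\eta$, with arbitrary $P_{QQ'}$ and $\rho_{QQ'}$. Again $b=1$.
- *Strong drive on a grid:* the array is tiled by $k\times k$ squares, and $\lambda_i\ge1/\eta$ on their borders. Here $b=k^2$.

Let $N_z^Q(J)$ be the number of spikes of type $Q$ at site $z$ during the time interval $J$.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1 there are $C,c>0$, depending only on the quantities fixed there, such that for all sites, types and $T>0$,*
$$\bigl|\operatorname{cov}_\pi\bigl(N_z^{Q}([0,T]),N_{z'}^{Q'}([0,T])\bigr)\bigr|\le C(1+T)e^{-c|z-z'|}.$$

The next result shows that (B) cannot simply be dropped.

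**Theorem 3.3.** *One can fix all parameters other than the array and the drive, a finite set $\mathcal S\subset(0,\infty)$, and constants $c,K>0$ so that the following holds for every large $N$. On the $N\times N$ array there are a drive with values in $\mathcal S$ and states $\mathbf x_0,\mathbf x_1$, with at most $K$ pending kicks per neuron, such that*
$$\|P^t(\mathbf x_0,\cdot)-P^t(\mathbf x_1,\cdot)\|_{TV}\ge\tfrac12\qquad\text{for }0\le t\le e^{cN}.$$
*This holds already for the marginals at one site.*

For these fields, no bound of the form (a) can hold with a fixed $r$ and a prefactor polynomial in $N$. The same networks satisfy (B) when driven strongly. Thus a change of drive alone takes the mixing time from $O(\log N)$ to at least $e^{cN}$.

### 3.2. Probabilistic preliminaries

Section 4 uses two known tools. The first is the Bernstein–Freedman inequality in continuous time.

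**Theorem 3.4** ([16, Lemma 2.1]). *Let $Z$ be a càdlàg martingale with $Z_0=0$, jumps of size at most $a$, and predictable quadratic variation $\langle Z\rangle_t\le w$. Then for $x>0$,*
$$\mathbb P[Z_t\ge x]\le\exp\Bigl(-\frac{x^2}{2(w+ax)}\Bigr).$$

The second is a form of Toom's explanation lemma [15, 2, 5]. We need it for nonlinear functions whose sum is only bounded, so a proof is given in Appendix A. Connectedness ignores the directions of edges.

**Lemma 3.5.** *Consider a finite acyclic directed graph in which every vertex $q$ other than a sink has children $q_1,q_2,q_3$, not necessarily distinct, and no others. Suppose that real functions $\psi_1,\psi_2,\psi_3$ on the vertices and constants $\alpha,K>0$ satisfy*
$$\psi_a(q_a)\ge\psi_a(q)+\alpha,\qquad \psi_a(q_{a'})\ge\psi_a(q)-K,\qquad|\psi_1+\psi_2+\psi_3|\le K$$
*for all $a,a'$. Then every vertex lies in a connected set $\Gamma$ that contains at least $\alpha|\Gamma|/(5K+2\alpha)$ sinks.*

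### 3.3. Proof of uniform stability

We run two copies of the process with the same clocks, from arbitrary local states. Primes refer to the second copy. Let $\mathcal D_t$ be the set of sites where some local state differs at time $t$. Constants do not depend on the array, the connection probabilities or the drives $\lambda_i\ge\lambda_0$. By splitting blocks into components, we may assume that they are connected.

**Lemma 3.6.** *Allow some synapses to be muted in the second copy. Let $D$ contain $\mathcal D_0$ and every site that receives a muted synapse. There are $C,\omega>0$ such that*
$$\mathbb P[z\in\mathcal D_s\text{ for some }s\le t]\le Ce^{\omega t-\operatorname{dist}(z,D)}.$$

*Proof.* Let $\zeta_i$ be the first time at which the local states of $i$ differ. If $z_i\notin D$, this can happen only when a kick is delivered to $i$ in exactly one copy. Such deliveries have rate at most $C\sum_j|H_{ij}-H'_{ij}|$.

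The quantity $|H_{ij}-H_{ij}'|$ increases only at spikes of $j$. For $z_j\notin D$ it is therefore at most the number of spikes of $j$ in the two copies during $[\zeta_j,t]$. By (2.1),
$$\mathbb E|H_{ij}(t)-H'_{ij}(t)|\le2\,\mathbb P[\zeta_j\le t]+\frac2{\tau_{\mathcal R}}\int_0^t\mathbb P[\zeta_j\le s]\,ds.$$
Let $a_d(t)$ be the maximum of $\mathbb P[\zeta_i\le t]$ over neurons at distance at least $d$ from $D$. For $d\ge2$,
$$a_d(t)\le C\int_0^t\Bigl(a_{d-1}(s)+\int_0^sa_{d-1}(s')\,ds'\Bigr)ds.$$
Choose $\omega$ with $C(\omega^{-1}+\omega^{-2})\le e^{-1}$. Since $a_0,a_1\le1$, induction gives $a_d(t)\le e^{\omega t+1-d}$. Now sum over the neurons at $z$. ∎

For a number $\beta\in(0,1/12]$ to be chosen, put
$$W_z=1+\sum_{(i,j)}e^{-\beta|z-z_j|}(H_{ij}+H_{ij}').$$
From now on $C$ may depend on $\beta$. The triangle inequality and (2.3) give
$$W_z\le e^{\beta|z-z'|}W_{z'},\qquad\|W_z(t)\|_{L^2}\le C+e^{-t/\tau}W_z(0).\tag{3.1}$$

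**Lemma 3.7.** *There are $C$ and $c_0\in(0,1/\tau]$, with $c_0$ independent of $\beta$, such that if (B) holds with $\eta\le1$, then for all $t_0\ge1$,*
$$\mathbb P[z\in\mathcal D_{2t_0}]\le C\bigl(e^{-c_0t_0}+t_0\eta^{1/4}\bigr)W_z(0)^2.$$

*Proof.* Let $B$ be the block of $z$.

*The isolated block.* Suppose first that all synapses entering $B$ from outside are muted in both copies. The local states in $B$ then evolve autonomously. Let $G$ be the sum of $H_{ij}+H'_{ij}$ over synapses with sender in $B$. By (2.3), $\mathbb EG(2)\le\gamma_0G(0)+C_0$ with $\gamma_0=e^{-2/\tau}$. Fix an integer $R\ge2C_0/(1-\gamma_0)$.

Adapting the reset used in [10, 11], consider the following event, which concerns only neurons and senders in $B$.

- No refractory clock rings in $[0,2]$.
- In $[0,1]$, each external clock rings at least $\Theta+M_r$ times, and no synaptic clock with $l\le R+1$ rings.
- In $[1,2]$, the first clock of each synapse rings at least $R+1$ times.

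Its probability is at least some $\alpha_0>0$. If $G(0)\le R$, it leaves both copies with $V_j=\mathcal R$ and $H_{ij}=0$ for all $j$ in $B$.

Let $F=1+\alpha_0G/(2C_0)$ when the copies differ on $B$, and $F=0$ otherwise. As in [7], $F$ contracts in mean. Indeed, if $G(0)\le R$, then
$$\mathbb EF(2)\le1-\frac{\alpha_0}2+\frac{\gamma_0\alpha_0G(0)}{2C_0}.$$
If $G(0)>R$, then $\mathbb EG(2)\le\frac{1+\gamma_0}2G(0)$. Copies that agree on $B$ continue to agree. In all cases $\mathbb EF(2)\le\gamma_1F(0)$ for a constant $\gamma_1<1$. Hence isolated copies differ on $B$ after time $t_0$ with probability at most $Ce^{-c_0t_0}(1+G(0))$.

*Removing the isolation.* Start such isolated copies from the true states at time $t_0$. By (2.3), they differ on $B$ at time $2t_0$ with probability at most $Ce^{-c_0t_0}W_z(0)$. A true copy agrees on $B$ with its isolated version until an entering synapse $(i,j)$ delivers a kick while $V_i\ne\mathcal R$. There are boundedly many entering synapses, so it suffices to bound the probability that a given one does this during $[t_0,2t_0]$.

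If $p_{ij}\le\sqrt\eta$, then by (2.1) the expected number of all its deliveries in this period is at most $e^{-t_0/\tau}H_{ij}(0)+Ct_0\sqrt\eta$.

Otherwise (B) gives $\lambda_i\ge\eta^{-1/2}$. During one stay outside $\mathcal R$, neuron $i$ receives at most $\Theta+M_r$ external kicks, plus a bounded number for each inhibitory delivery. By (2.1), the expected numbers of stays and of deliveries up to time $2t_0$ are at most $Ct_0W_z(0)$. Thus
$$\lambda_i\,\mathbb E\int_0^{2t_0}\mathbf 1_{\{V_i\ne\mathcal R\}}\,dt\le Ct_0W_z(0).$$
By the Cauchy–Schwarz inequality and (2.3), the probability in question is at most
$$C\,\mathbb E\int_0^{2t_0}H_{ij}\mathbf 1_{\{V_i\ne\mathcal R\}}\,dt\le Ct_0W_z(0)^{3/2}\lambda_i^{-1/2}\le Ct_0\eta^{1/4}W_z(0)^2.\qquad∎$$

**Proposition 3.8.** *There are $\beta,\eta,\gamma>0$ such that (B) implies*
$$\mathbb P[z\in\mathcal D_s\text{ for some }s\ge t]\le Ce^{-\gamma t}W_z(0).$$

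*Proof.* We may assume $\mathcal D_0\neq\emptyset$. Put $\Psi_z(t)=\mathbf 1_{\{z\in\mathcal D_t\}}W_z(t)$, $p=\mathbb P[z\in\mathcal D_{2t_0}]$ and $d=\operatorname{dist}(z,\mathcal D_0)$. By (3.1),
$$\mathbb E\Psi_z(2t_0)\le p^{1/4}\cdot p^{1/4}\bigl(C+e^{-2t_0/\tau}W_z(0)\bigr).$$
Lemma 3.6 bounds the first factor by $p^{3\beta}\le Ce^{3\beta(2\omega t_0-d)}$. Lemma 3.7 and $p\le1$ bound the rest by $C(e^{-c_0t_0}+t_0\eta^{1/4})^{1/4}W_z(0)$. Comparing $W_z$ with its value at a nearest point of $\mathcal D_0$, we obtain
$$\mathbb E\Psi_z(2t_0)\le\varepsilon\sum_{z'}e^{-2\beta|z-z'|}\Psi_{z'}(0),\qquad\varepsilon=Ce^{6\beta\omega t_0}\bigl(e^{-c_0t_0}+t_0\eta^{1/4}\bigr)^{1/4}.$$
Choose $\beta<c_0/(24\omega)$, then $t_0$ large, and then $\eta$ small, so that $\varepsilon\sum_{z\in\mathbb Z^2}e^{-\beta|z|}\le1/2$. The Markov property and (3.1) give, by induction,
$$\mathbb E\Psi_z(2kt_0)\le2^{-k}W_z(0).$$
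By Lemma 3.6, the probability that $z\in\mathcal D_s$ for some $s\in[2kt_0,2(k+1)t_0]$ is at most
$$C\sum_{z'}e^{-|z-z'|}\,\mathbb P[z'\in\mathcal D_{2kt_0}]\le C2^{-k}W_z(0).$$
Summing over $k\ge\lfloor t/(2t_0)\rfloor$ finishes the proof. ∎

*Proof of Theorem 3.1.* Start the copies at $\mathbf x,\mathbf y$ and write $u=U(\mathbf x)+U(\mathbf y)$. Proposition 3.8 and (2.3) give
$$\mathbb P[\Phi_t\ne\Phi_t']\le\min\{1,Ce^{-\gamma t}(MN+u)\},$$
$$\|U(\Phi_t)+U(\Phi_t')\|_{L^2}\le CMN+e^{-t/\tau}u.$$
With $r=\max(e^{-\gamma/2},e^{-1/\tau})$, the Cauchy–Schwarz inequality yields
$$\|P^t(\mathbf x,\cdot)-P^t(\mathbf y,\cdot)\|_U\le Cr^t(MN)^{1/2}\bigl(MN+U(\mathbf x)+U(\mathbf y)\bigr).\tag{3.2}$$
For probability measures $\mu,\mu'\in L_U$, integrate (3.2) against the positive and negative parts of $\mu-\mu'$. This gives
$$\|(\mu-\mu')P^t\|_U\le C(MN)^{3/2}r^t\|\mu-\mu'\|_U.$$
The probability measures in $L_U$ form a complete metric space, which $P^t$ preserves by (2.3). For large $t$ the map $P^t$ is a contraction and has a unique fixed point $\pi$. Since the kernels commute, $\pi$ is invariant for all $t$. This proves (a). Convergence from every state gives uniqueness among all probability measures.

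By (2.3) and Fatou's lemma, $\pi(H_i^2)\le C$, and so $\pi(U)\le CMN$. Integrating (3.2) against $\pi(d\mathbf y)$ gives (b).

Finally, the variables $(V_i,H_i^E,H_i^I)$ at a site are determined by the local states there and at adjacent sites. Proposition 3.8, with the second copy started from $\pi$, therefore gives (c). ∎

*Proof of Corollary 3.2.* Let $d=|z-z'|$. Consider $Y=N_z^Q(J)$ and $Y'=N_{z'}^{Q'}(J')$ for intervals $J\subset(0,1]$ and $J'\subset(k,k+1]$, with $k\ge0$. By (2.1), such counts have uniformly bounded fourth moments from every initial state. Replacing them by counts from a coupled process, which differ with probability at most $p$, changes their means and covariance by at most $C\sqrt p$.

For $k\geq 1$, condition on the path up to time 1 and couple its continuation with a stationary copy. By Proposition 3.8, the conditional mean of $Y'$ differs from $\mathbb E_\pi Y'$ by at most
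$$Ce^{-\gamma k/2}\Bigl(1+\sum_ie^{-\beta|z'-z_i|}H_i(1)\Bigr).$$
The last factor is bounded in $L^2$. Hence $|\operatorname{cov}_\pi(Y,Y')|\le Ce^{-\gamma k/2}$, which also holds for $k=0$.

Now suppose $d\ge1$ and $k\le s:=d/(8\omega)$. By stationarity we may shift both intervals by $s$. We then make two changes.

First, replace the stationary initial state by a fixed state with no pending kicks. By Proposition 3.8, the counts change with probability at most $Ce^{-\gamma s}$.

Second, mute all synapses between $\{w:|w-z|\le d/2\}$ and its complement. By Lemma 3.6, the counts change with probability at most $Ce^{2\omega s-d/2}=Ce^{-d/4}$.

The resulting counts depend on disjoint families of clocks and are independent. Together the two estimates give $|\operatorname{cov}_\pi(Y,Y')|\le Ce^{-c(k+d)}$ for all $k$. Divide $[0,T]$ into unit intervals and sum over pairs. ∎

## 4. An example with exponentially long memory

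We now prove Theorem 3.3. A very strong drive makes most neurons fire at an almost constant rate. The remaining ones form voting units joined by one-way wires. Each wire carries a signal of very small amplitude, which the next voter can read but which barely disturbs the previous one.

### 4.1. Parameters of the example

Let $\kappa$ be a large integer, fixed in Section 4.3. The numbers $M_r$ and $\nu$ are chosen afterwards, in that order, independently of $N$. Set
$$N_E=N_I=n=\kappa^{18},\quad\Theta=1,\quad S_{QQ'}=1,\quad\tau_E=\tau_I=1,\quad\tau_{\mathcal R}=1/\nu,\quad\lambda_j=\nu\ell_j,$$
$$nP_{EE}=\kappa,\quad nP_{IE}=\kappa^{18},\quad n\rho_{EE}=\kappa^5,\quad n\rho_{EI}=2\kappa^{12},\quad n\rho_{II}=\kappa^{18},$$
and $P_{EI}=P_{II}=\rho_{IE}=0$. In this section only pairs with $p_{ij}>0$ count as synapses. Define
$$s_{ij}=\frac{H_{ij}}{\nu p_{ij}},\qquad u_j=\ell_j+\frac{H_j^E-H_j^I}\nu=\ell_j+\sum_k\pm p_{jk}s_{jk},\qquad\varphi_j=\frac{(u_j)_+}{1+(u_j)_+},$$
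where the sign is given by the type of $k$. Up to the positive part, $\nu\varphi_j$ is the firing rate given by the reduced quadratic model of [11, Section 5.2].

**The wiring graph.** Let $L=\lfloor(N-3)/12\rfloor$, and translate the array so that it contains $[-6L-1,6L+1]^2\cap\mathbb Z^2$. The directed graph $\mathcal G$ has vertices $v\in\mathbb Z^2$ with $L\le|v|_\infty\le2L$, and two kinds of edges.

- *Ring edges* run counterclockwise along each square $|v|_\infty=k$.
- *Rungs* join consecutive rings. For $L\le k<2L$ and $|x|\le k-5$, there is a rung $(x,k)\to(x,k+1)$ if $x\equiv10k\pmod{20}$, and a rung $(x,k+1)\to(x,k)$ if $x\equiv10k+5\pmod{20}$. We include their rotations by multiples of $90^\circ$.

The tails of edges entering $v$ are its *inputs*. Each vertex lies on at most one rung, so it has $d_v\in\{1,2\}$ inputs. Along a ring, endpoints of rungs are at least 5 steps apart. Walking backward along a ring, one meets within 60 steps the head of a rung from any prescribed adjacent ring.

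**The drive.** A *unit* is the set of neurons of one type at one site. Each vertex $v$ receives a unit $\mathsf X_v$, and each edge $v\to v+\mathbf e$ receives three units $\mathsf A,\mathsf B,\mathsf C$.

| Unit | Type and site | Base value $\bar s$ | Amplitude $\delta$ | Base input $\bar u$ |
|---|---|---|---|---|
| $\mathsf X_v$ | $E$ at $3v$ | $0$ | $1$ | $-\kappa(d_v+\frac12)$ |
| $\mathsf A$ | $E$ at $3v+\mathbf e$ | $1-\kappa^{-6}$ | $\kappa^{-7}$ | $\kappa^6-1$ |
| $\mathsf B$ | $I$ at $3v+\mathbf e$ | $1-\kappa^{-12}$ | $\kappa^{-13}$ | $\kappa^{12}-1$ |
| $\mathsf C$ | $I$ at $3v+2\mathbf e$ | $1-\kappa^{-8}$ | $-\kappa^{-11}$ | $\kappa^8-1$ |

All other units are called *saturated*. They have $\ell_j=\kappa^{21}$, $\bar s=1$ and $\delta=0$.

For a unit in the table, choose $\ell_j$ so that $u_j=\bar u$ when every $s_{jk}$ equals the base value of its sender. These drives are positive. At base values, an $E$ unit receives inhibition at least $4\kappa^{12}$ and excitation at most $4\kappa^5+\kappa$. An $I$ unit receives inhibition at least $2\kappa^{18}$ and excitation at most $\kappa^{18}$. The drives lie in a finite set independent of $N$.

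**The initial states.** For $\sigma\in\{0,1\}$, let $\mathbf x_\sigma$ be given by
$$V_j=\mathcal R,\qquad H_{ij}=\lfloor\nu p_{ij}(\bar s_j+\sigma\delta_j)\rfloor\le\nu.$$
Fix $\sigma$ and start from $\mathbf x_\sigma$. For $t<0$ we use the convention $s_{ij}(t)=\varphi_j(t)=\bar s_j+\sigma\delta_j$.

### 4.2. Comparison with the reduced model

Let $\epsilon=\kappa^{-20}$, and fix $T_0\geq 1$ with $25ne^{-T_0}\le\epsilon/2$. Call neuron $j$ *regular at time $t$* if, for every synapse $(i,j)$,
$$\Bigl|s_{ij}(t)-\int_0^{T_0}e^{-w}\varphi_j(t-w)\,dw\Bigr|\le\epsilon.\tag{4.1}$$

Call a random set $F$ of discrete space-time points *rare* if
$$\mathbb P[F\supset A]\le e^{-c\nu|A|}$$
for all finite $A$ and all $\nu\ge\nu_0$, where $c>0$ and $\nu_0$ do not depend on $N$. A union of boundedly many rare sets is rare, as one sees by splitting $A$ among them. A set lying within bounded distance of a rare set is also rare. To see this, pass to a well separated subset containing a fixed proportion of $A$, and sum over the boundedly many possible nearby points for each of its elements.

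**Lemma 4.1.** *If $M_r$ is large enough, the set of pairs $(j,m)$, $m\in\mathbb Z$, such that $j$ is not regular at some time in $[m,m+1]$ is rare.*

*Proof.* *Step 1: overflow.* For $m\geq0$, say that $(i,j,m)$ overflows if $H_{ij}>25\nu$ at some time in $[m,m+1]$. For $\nu\geq1$, (2.2) then gives $q_{ij}>24\nu$.

Fix $k\geq1$ such intervals, and let $\Sigma$ be the sum of the maxima of $q_{ij}$ over them. The customers present in at least one interval consist of at most $\nu$ initial ones and a Poisson number with mean at most $2\nu k$. By memorylessness, each meets at most $2+\mathcal E$ intervals, where the $\mathcal E$ are independent standard exponential variables. Hence
$$\mathbb Ee^{\Sigma/2}\le(2e)^\nu e^{2\nu k(2e-1)}\le e^{11\nu k}.$$
So all $k$ intervals overflow with probability at most $e^{-\nu k}$. Queues with different senders are independent, and each sender has boundedly many synapses. Therefore overflows form a rare set.

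*Step 2: the frozen neuron.* We average over the potential by the standard corrector method; see for example [12]. Write $h=(h^E,h^I)=(H_j^E,H_j^I)/\nu$. For fixed $h$, the potential has generator $\nu\mathcal L_h$. The chain $\mathcal L_h$ steps up at rate $a=\ell_j+h^E$, steps down at rate $h^I$, and leaves $\mathcal R$ at rate 1. The usual recursion for passage times gives its stationary firing rate
$$f(h)=\Bigl(1+\frac1a\sum_{k=0}^{M_r}(h^I/a)^k\Bigr)^{-1}.$$
As $M_r\to\infty$, this decreases to $\varphi_j$. By Dini's theorem the convergence is uniform on compact sets. Put $\epsilon'=\epsilon/(20(T_0+2))$. Fix $M_r$ so that $|f-\varphi_j|\le\epsilon'$ on $[0,125n]^2$ for each of the finitely many values of $\ell_j$.

The state $\mathcal R$ is accessible from every state. So the linear system
$$\mathcal L_h\chi_h(V)=f(h)-a\mathbf 1_{\{V=0\}},\qquad\chi_h(\mathcal R)=0,$$
has a unique solution, and this solution is smooth in $h$.

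*Step 3: fluctuations.* Consider $s_{ij}+\nu^{-1}\chi_h(V_j)$, as long as no synapse with sender within distance 2 of $z_j$ holds more than $25\nu$ kicks. It makes jumps of size $O(1/\nu)$ at total rate $O(\nu)$. The drift of $s_{ij}$ is $a\mathbf 1_{\{V_j=0\}}-s_{ij}$, and each jump changes $h$ by $O(1/\nu)$. The drift of the sum is therefore
$$f(h)-s_{ij}+O(1/\nu).$$

Start its martingale part from zero at time $m$. Stop it at time $m+1$, when the bound $25\nu$ just mentioned fails, or when its modulus reaches $\epsilon'$, whichever comes first. Call $(i,j,m)$ a *fluctuation* if the stopped value has modulus at least $\epsilon'$.

One transition affects boundedly many of these martingales. A signed sum of $k$ of them thus has jumps $O(1/\nu)$ and predictable quadratic variation $O(k/\nu)$. If all $k$ triples are fluctuations, one of the $2^k$ signed sums ends at or above $\epsilon'k$. By Theorem 3.4 this has probability at most $2^ke^{-c\nu k}$. Hence fluctuations form a rare set.

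*Step 4: regularity.* Suppose there is no overflow or fluctuation within distance 2 of $z_j$ in any unit interval meeting $[t-T_0,t]$. For large $\nu$ and $t'\in[t-T_0,t]$,
$$s_{ij}(t')=s_{ij}(t-T_0)+\int_{t-T_0}^{t'}(\varphi_j-s_{ij})\,dw+\xi(t'),\qquad|\xi|\le4(T_0+2)\epsilon'=\epsilon/5.$$
At negative times this equation is exact, and the rounding at time zero contributes $O(1/\nu)$. Also $s_{ij}(t-T_0)\le25n$. By variation of constants, the left side of (4.1) is at most $25ne^{-T_0}+2\epsilon/5<\epsilon$.

Every irregular pair therefore lies within bounded distance of a rare set. ∎

### 4.3. Mechanism of error correction

Call a vertex $v$ *wrong at time $t$* if $|s_{ij}(t)-\sigma|>1/20$ for some synapse with $j\in\mathsf X_v$. No vertex is wrong at a negative time.

**Lemma 4.2.** *The following holds if $\kappa$ is a large enough absolute constant. Suppose that all neurons within distance 4 of $3v$ are regular throughout $[t-6T_0,t]$, and that $v$ is wrong at time $t$. Then the vertices that are wrong at some time in $[t-6T_0,t-\frac1{100}]$ include either all inputs of $v$, or $v$ and one of its inputs.*

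*Proof.* All implied constants are absolute. By (4.1), $0\le s_{ij}\le1+\epsilon$ for the senders under consideration. Saturated neurons within distance 3 of $3v$ then have $u_j\ge\kappa^{21}/2$. So their $s_{ij}$ equal $1+O(\epsilon)$ from time $t-5T_0$ on, and contribute an error $O(\kappa^{18}\epsilon)=O(\kappa^{-2})$ to any input.

For the other senders put $y_{ij}=(s_{ij}-\bar s_j)/\delta_j$. Given a receiving neuron, let $y_{\mathsf X},y_{\mathsf A},y_{\mathsf B},y_{\mathsf C}$ be the averages of these variables over the indicated sending unit. Consider an edge incident with $v$, and let $\mathsf X$ be the unit at its tail. The parameters give
$$\begin{aligned}
1+u_{\mathsf A}&=\kappa^6+\kappa^5y_{\mathsf X}+2\kappa y_{\mathsf C}+O(\kappa),\\
1+u_{\mathsf B}&=\kappa^{12}+\kappa^{11}y_{\mathsf A}+\kappa^7y_{\mathsf C}+O(1),\\
1+u_{\mathsf C}&=\kappa^8-\kappa^5y_{\mathsf B}+O(1).
\end{aligned}\tag{4.2}$$
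Summing over the edges entering and leaving $v$, we also have
$$u_{\mathsf X_v}=\kappa\Bigl(y_{\mathsf X_v}+2\sum_{\rm in}y_{\mathsf C}-d_v-\tfrac12\Bigr)+\sum_{\rm out}\bigl(\kappa^{-2}y_{\mathsf A}-2\kappa^{-1}y_{\mathsf B}\bigr)+O(1).\tag{4.3}$$
We use these equations at nonnegative times. At negative times, the conclusions drawn below about $\varphi$ hold by convention.

The bound $s_{ij}\le1+\epsilon$ gives $y_{\mathsf B}\le\kappa+1$, and hence $1+u_{\mathsf C}\ge\kappa^8/2$. By (4.1), $y_{\mathsf C}=O(\kappa^3)$ from time $t-4T_0$ on. Also $0\le y_{\mathsf X}\le1+\epsilon$.

Now expand $\varphi=1-1/(1+u)$ in the three lines of (4.2), applying (4.1) after each line. We obtain in turn
$$\begin{aligned}
\varphi_{\mathsf A}&=\bar s_{\mathsf A}+\delta_{\mathsf A}\bigl(y_{\mathsf X}+O(1/\kappa)\bigr)&&\text{on }[t-4T_0,t],\\
\varphi_{\mathsf B}&=\bar s_{\mathsf B}+\delta_{\mathsf B}\bigl(y_{\mathsf A}+O(1/\kappa)\bigr)&&\text{on }[t-3T_0,t],\\
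\varphi_{\mathsf C}&=\bar s_{\mathsf C}+\delta_{\mathsf C}\bigl(y_{\mathsf B}+O(1/\kappa)\bigr)&&\text{on }[t-2T_0,t].
\end{aligned}$$
Here $\epsilon/|\delta|\le\kappa^{-7}$ for each unit. Thus on $[t-T_0,t]$, each of $y_{\mathsf A},y_{\mathsf B},y_{\mathsf C}$ is within $O(1/\kappa)$ of an average of earlier values of $y_{\mathsf X}$ at the tail, taken at times not before $t-4T_0$. In particular, the second sum in (4.3) is $O(1)$.

Suppose the conclusion of the lemma fails. Then throughout $[t-6T_0,t-\frac1{100}]$, either no input is wrong, or $v$ and one fixed input are never wrong.

Let $\sigma=1$. On $[t-T_0,t-\frac1{100}]$, up to an error $O(1/\kappa)$, the first bracket in (4.3) is at least
$$1.9\,d_v-d_v-0.5\ge0.4\qquad\text{or}\qquad0.95+1.9-2.5=0.35,$$
respectively. Hence $\varphi_j\ge1-4/\kappa$ on this interval for all $j\in\mathsf X_v$. By (4.1),
$$1+\epsilon\ge s_{ij}(t)\ge(1-4/\kappa)(e^{-1/100}-\epsilon)-\epsilon>0.95.$$

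Let $\sigma=0$. The substitution $y\mapsto1-y$ changes the sign of the bracket, so $\varphi_j=0$ on the same interval. Then $s_{ij}(t)\le1/100+\epsilon$. In both cases $v$ is not wrong at time $t$, a contradiction. ∎

### 4.4. Proof of Theorem 3.3

**Cells.** The *cell* $(v,m)$ stands for vertex $v$ during $[\frac m{100},\frac{m+1}{100})$. It is *wrong* if $v$ is wrong at some time in this interval. It is *faulty* if the regularity hypothesis of Lemma 4.2 fails for some $t$ in this interval. Faulty cells form a rare set by Lemma 4.1. For a wrong cell that is not faulty, Lemma 4.2 supplies wrong cells with time indices in $[m-J,m-1]$, where $J=\lceil600T_0\rceil+1$.

**Unfolding the annulus.** We unwind the angle and reflect at the two boundary rings. A *lift* of $v$ is a triple $\tilde v=(v,\vartheta,k)$, where $\vartheta\in\mathbb R$ is an argument of $v$, $k\in\mathbb Z$, and
$$L+\operatorname{dist}(k,2L\mathbb Z)=|v|_\infty.$$
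Its inputs are the lifts $(v',\vartheta',k')$ of inputs of $v$ with $|\vartheta-\vartheta'|<1$ and $|k-k'|\le1$. A lifted cell is wrong or faulty if its projection is.

Put $\theta=-4L\vartheta$. On the top side of the annulus, in coordinates $(x,y)$ with $|x|\le y$,
$$|\partial_x\vartheta|=\frac y{x^2+y^2}\in\Bigl[\frac1{4L},\frac1L\Bigr],\qquad|\partial_y\vartheta|\le\frac1{2L}.$$
So a backward step along a ring raises $\theta$ by an amount in $[1,4]$, and a step along a rung changes $\theta$ by at most 2. Define
$$g_1=250k-\theta,\qquad g_2=-250k-\theta,\qquad g_3=2\theta.$$

Let $F_1\tilde v$ be the input of $\tilde v$ with larger $k$ if there is one, and the ring input otherwise. Define $F_2$ in the same way with smaller $k$. An orbit of $F_a$ takes at most 60 consecutive ring steps, each lowering $g_a$ by at most 4. It then takes a rung, which raises $g_a$ by at least 248. Hence
$$\hat g_a(\tilde v)=\inf_{l\ge0}g_a(F_a^l\tilde v)\qquad(a=1,2)$$
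is within 240 of $g_a$ and satisfies $\hat g_a(F_a\tilde v)\ge\hat g_a(\tilde v)$.

A backward path $\tilde v=\tilde v_0,\dots,\tilde v_l$ contains at most $l/6+1$ rungs, so it raises $g_3$ by at least $l-6$. Let $\hat g_3(\tilde v)$ be the infimum of $g_3(\tilde v_l)-l$ over all such paths. Then $\hat g_3$ is within 6 of $g_3$, and $\hat g_3(\tilde v')\ge\hat g_3(\tilde v)+1$ for every input $\tilde v'$ of $\tilde v$.

**Explaining a wrong cell.** With $\alpha=1/(2J+1)$, define on lifted cells $(\tilde v,m)$
$$\psi_1=\hat g_1-\alpha m,\qquad\psi_2=\hat g_2-\alpha m,\qquad\psi_3=\hat g_3+2\alpha m.$$
Let $q=(\tilde v,m)$ be wrong and not faulty. By Lemma 4.2 we can choose wrong cells $q_1,q_2,q_3$, with time indices in $[m-J,m-1]$, as follows. For $a=1,2$, the cell $q_a$ lies at $\tilde v$ or at $F_a\tilde v$. The cell $q_3$ lies at an input of $\tilde v$. Declare faulty wrong cells to be sinks.

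A wrong cell has finitely many descendants, since no cell with $m<0$ is wrong. The hypotheses of Lemma 3.5 hold with constants independent of $L$ and $\nu$.

Call two lifted cells adjacent if their time indices differ by at most $J$ and their vertices are equal or joined by an edge. The degrees are bounded by a constant $\Delta$. We conclude that there is $c_1\in(0,1)$ such that every wrong lifted cell $(\tilde v,m)$ lies in a connected set in which a proportion at least $c_1$ of the cells is faulty. All time indices in this set lie in $[0,m]$. Call any connected set with this proportion of faulty cells *dense*.

**Counting.** On a connected set of $R\le L$ lifted cells, $\vartheta$ varies by less than 1 and $k$ by less than $L$. The projection is therefore at most two-to-one on it. At most $\Delta^{2R}$ connected sets of size $R$ contain a given cell. The probability that one of them is dense is thus at most
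$$\Delta^{2R}\,2^R\,e^{-c\nu c_1R/2}\le10^{-R},\tag{4.4}$$
once $\nu$ is large enough. We now fix $\nu$, independently of $N$.

For larger sets we use the tree-cutting idea of [2, 5]. Let $R_0=\lfloor L/(\Delta+1)\rfloor$. From a rooted spanning tree, repeatedly remove a minimal branch with at least $R_0$ vertices, and attach any final remainder to the last branch removed. This partitions a connected set of more than $L$ cells into connected pieces with sizes in $[R_0,L]$. If the set is dense, so is one piece.

Up to the symmetries $\vartheta\mapsto\vartheta+2\pi$ and $k\mapsto k+2L$, there are $O(L^2(1+t))$ lifted cells between times $0$ and $t$. By (4.4), for every $v$ and $t\geq0$, the cell containing $(v,t)$ is wrong or faulty with probability at most
$$\sum_{R\ge1}10^{-R}+CL^2(1+t)10^{-R_0}.$$
For a small $c>0$ and all large $N$, this is less than $1/4$ whenever $t\le e^{cN}$.

**Reading the memory.** Fix $v$ and a neuron $i$ in the unit $\mathsf A$ of an edge leaving $v$. Its neighboring excitatory units are $\mathsf X_v$ and three saturated units. If the cell containing $(v,t)$ is neither wrong nor faulty, then
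$$\Bigl|\frac{H_i^E(t)}{\nu\kappa^5}-(3+\sigma)\Bigr|\le\frac1{20}+O(\kappa^{-4}).$$
So for $t\le e^{cN}$, the event $\{H_i^E(t)>3.5\,\nu\kappa^5\}$ has probability at least $3/4$ from $\mathbf x_1$ and at most $1/4$ from $\mathbf x_0$. ∎

## 5. Conclusion

Under condition (B) and a lower bound on the drive, the stability theorem of Li and Xu holds with a rate independent of the array, and spike count covariances decay exponentially in space. Without (B), the same model can store one bit for a time exponential in the side length, although every neuron receives independent noise at a rate bounded above and below.

Both results have limits. The constant $\eta$ is very small, and we have not verified (B), with blocks of fixed size, for the five networks simulated in [11]. The example of Section 4 uses parameters far from physiological values and a carefully designed drive. We do not know whether slow mixing can occur under a spatially constant drive, or on a single row of populations.

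## Appendix A. Proof of Lemma 3.5

The argument follows Toom's method of moving three poles [15, 5], removing one vertex at a time. Write $f(\Gamma)$ for the number of sinks in $\Gamma$.

We prove the following claim by induction on $|S|$. If $S$ is connected and closed under taking children, then any three *poles* $p_1,p_2,p_3\in S$ lie in a connected set $\Gamma\subset S$ with
$$\sum_a\psi_a(p_a)+\alpha|\Gamma|\le(5K+2\alpha)f(\Gamma)-(4K+\alpha).\tag{A.1}$$

If $|S|=1$, its vertex is a sink, and (A.1) follows from $\sum_a\psi_a\le K$.

Otherwise choose $q\in S$ with no parent in $S$. It is not a sink, because $S$ is connected. Each component of $S\setminus\{q\}$ is closed under taking children and contains a child of $q$. Move every pole $p_a$ that equals $q$ to $q_a$. Each move raises $\sum_a\psi_a(p_a)$ by at least $\alpha$.

Suppose the poles now lie in one component. Apply the induction hypothesis there, and add $q$ to $\Gamma$ if some pole was moved. The gain from the move pays for the extra vertex.

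Suppose instead that they occupy $m\in\{2,3\}$ components. In each of these, place the missing poles at a child of $q$. For each index $a$ this adds $m-1$ poles, so the total value of the added poles is at least
$$(m-1)\Bigl(\sum_a\psi_a(q)-3K\Bigr)\ge-4K(m-1).$$
Apply the induction hypothesis in the $m$ components. Let $\Gamma$ be the union of the resulting sets together with $q$. It is connected, since each of these sets contains a child of $q$, and it contains the original poles. The left side of (A.1) is at most
$$(5K+2\alpha)f(\Gamma)-m(4K+\alpha)+4K(m-1)+\alpha.$$
As $m\ge2$, this proves the claim.

Finally, given a vertex $p$, let $S$ consist of $p$ and its descendants, and put all three poles at $p$. Since $\sum_a\psi_a(p)\ge-K$, inequality (A.1) gives $\alpha|\Gamma|\le(5K+2\alpha)f(\Gamma)$. ∎
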